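\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\budget}{\mathfrak{B}}
\newcommand{\LW}{\mathit{LW}}
\newcommand{\OPT}{\mathit{OPT}}

\title{\bfseries A Short Proof of the Optimal Liquid Welfare Guarantee for First-Price Autobidding with Budgets and XOS Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider simultaneous first-price auctions without reserve prices among autobidding agents with fractionally subadditive (XOS) valuations. Each agent has a return-on-investment constraint and a budget constraint, both imposed in expectation, and a \emph{type} between $0$ (value maximizer) and $1$ (utility maximizer). Colini-Baldeschi, Klumper, Kroll, Leonardi, Sch\"afer and Tsikiridis determined the liquid welfare price of anarchy of coarse correlated equilibria in this model. It equals $2$ while the largest type is at most $\theta\approx0.797$, and then grows to about $2.188$. Their proof combines type-dependent smoothness, a reduction to budget-free instances, calibration vectors and a mathematical program.

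We prove the same upper bound, in the same generality, in about a page. Every agent considers bidding a common fraction of their values in an optimal allocation. This yields one inequality that is valid for all types, and the theorem follows by integrating it. We also verify the known matching examples. A small variation of the argument gives the authors' other upper bounds, for budget-free instances and for equilibria with reserve prices in which all items are sold.
\end{abstract}

\section{Introduction}

\paragraph{Background and Motivation.}
Much of online advertising is sold by first-price auctions to automated agents. Such an agent must respect a \emph{budget} and a \emph{return-on-investment (ROI) constraint}. Within these limits, it maximizes its value minus $\sigma$ times its payment, where $\sigma\in[0,1]$ is its \emph{type}. Efficiency is measured by \emph{liquid welfare}~\cite{DP14}, which counts an agent's value only up to its budget. The \emph{price of anarchy (POA)} is the worst ratio of the optimal liquid welfare to that of an equilibrium. Agents of different types respond differently to the same prices, so it is natural to expect that a tight analysis must treat each type separately. We show that this is unnecessary.

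\paragraph{State of the Art.}
For additive valuations without budgets, Deng et al.~\cite{DMMZZ24} showed that the POA of mixed Nash equilibria is $2$ if all types are $0$, and about $2.188$ if the types are $0$ and $1$. Colini-Baldeschi et al.~\cite{CKKLST} extended this to arbitrary types, budgets, fractionally subadditive (XOS) valuations and coarse correlated equilibria (CCE). Their main theorem \cite[Theorem~4.2]{CKKLST} states that, without reserve prices and with largest type $t$, the POA is at most
\begin{equation}\label{eq:P}
P(t)=
\begin{cases}
2, & \text{if } t\le\theta,\\[2pt]
1+\dfrac{t}{1+W_0(-e^{-t-1})}, & \text{if } t>\theta,
\end{cases}
\qquad\text{where}\quad \theta=1+\tfrac12W_0(-2e^{-2})\approx0.797.
\end{equation}
Here $W_0$ is the inverse of $y\mapsto ye^y$ on $[-1,\infty)$. They also show that the bound is tight.

Their proof starts from two single-item smoothness lemmas, which are lifted to simultaneous auctions. Budgets are removed through a proxy instance whose types depend on the equilibrium. The inequalities for the different types are then weighted by a calibration vector. Optimizing these weights leads to a mathematical program, for which a feasible solution is built by dividing the types into two classes.

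More recently, Kroll, Sch\"afer and Tsikiridis~\cite{KST26} developed a linear programming framework for auctions with budgets, and report that it recovers the tight guarantees of~\cite{CKKLST}. We have seen only excerpts of~\cite{KST26}, so our detailed comparisons are with~\cite{CKKLST}.

\paragraph{Our Contributions.}
\begin{enumerate}\itemsep0pt
\item We give a direct proof of the bound $P(t)$ for CCE with XOS valuations, arbitrary types and budgets, and no reserve prices (Theorem~\ref{thm:main}). The whole proof is contained in Sections~\ref{sec:inequality} and~\ref{sec:upper}. It uses no earlier result, no auxiliary instance, no type-specific parameters and no linear or nonlinear program.
\item We verify the two matching lower bounds of~\cite{CKKLST} by one calculation (Theorem~\ref{thm:lower}). The instances are theirs.
\item We extend the proof to budget-free instances and to CCE with reserve prices in which all items are sold (Theorem~\ref{thm:general}). The resulting formula is at least as strong as every bound obtainable from the mathematical program of~\cite{CKKLST}.
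\end{enumerate}

\paragraph{Our Techniques.}
We split each agent's liquid welfare into the payment and the unspent remainder. Both parts are non-negative, by the ROI and budget constraints. When the agent considers bidding a fraction $z$ of their values, the payment enters the equilibrium condition with coefficient $(1-\sigma)/(1-\sigma z)$, and the remainder with coefficient $1/(1-\sigma z)$. These are at most $1$ and $1/(1-tz)$, respectively. The individual types therefore disappear \emph{before} we sum over the agents, and nothing is left to calibrate. We then integrate over $z\in[0,\gamma]$ and obtain the bound $1+1/\gamma$ for every $\gamma\in(0,1]$ with
\[
\int_0^\gamma\frac{dz}{1-tz}\le1+\gamma .
\]
This also explains the threshold: $\theta$ is the largest $t$ for which $\gamma=1$ is allowed.

\paragraph{Further Related Work.}
The POA of autobidding was first studied by Aggarwal et al.~\cite{ABM19}. Pure equilibria of first-price auctions among value maximizers were analyzed in~\cite{LMP23} without budgets and in~\cite{LMZ24} with budgets.

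Our contribution is the elimination of the types described above; the other ingredients are known. Bidding according to a supporting additive valuation, and capping XOS valuations at the budget, appear in the work of Syrgkanis and Tardos~\cite{ST13}. Integrating a best-response bound on the distribution of the competing bid, and charging the result to the revenue, is the value and revenue covering argument of Hartline, Hoy and Taggart~\cite{HHT14}. It is another form of the randomized deviations of~\cite{ST13,CKKLST}, and it also underlies \cite[Lemma~3]{DMMZZ24}. Treating separately the agents whose value reaches their budget is standard; see, e.g.,~\cite{CV16,FT25,CKKLST}. Fikioris and Tardos~\cite{FT25} also derive liquid welfare bounds from deviations that scale all values by one multiplier.

\section{Preliminaries}

We use the model of~\cite{CKKLST}, including its normalization of all ROI targets to $1$.

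\paragraph{Simultaneous First-Price Auctions.}
Let $N$ and $M$ be finite sets of agents and items. In a bid profile $\bb$, each agent $i$ bids $b_{ij}\ge0$ on each item $j$. Every item goes to a highest bidder, who pays their bid. Ties are resolved by an arbitrary fixed rule, which may depend on the item and the bids. We write $x_i(\bb)\subseteq M$ for the set won by $i$, and $p_i(\bb)$ for the total payment of $i$. There are no reserve prices until Section~\ref{sec:reserve}.

\paragraph{Hybrid Agent Model.}
Agent $i$ has a type $\sigma_i\in[0,1]$, a budget $\budget_i\in(0,\infty]$ and a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$. The valuation is \emph{XOS}, i.e., a pointwise maximum of non-negative additive functions. The \emph{gain} of $i$ is $g_i(\bb)=v_i(x_i(\bb))-\sigma_ip_i(\bb)$. A random bid profile $\B$ is \emph{feasible for $i$} if it satisfies the ROI and budget constraints, which together read
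\begin{equation}\label{eq:feasible}
\E[p_i(\B)]\le\min\bigl(\E[v_i(x_i(\B))],\,\budget_i\bigr).
\end{equation}
The \emph{type set} of an instance is $T=\{\sigma_i: i\in N\}$. An instance is \emph{budget-free} if all budgets are infinite.

\paragraph{Equilibrium Notions.}
A random bid profile $\B$ that is feasible for all agents is a \emph{coarse correlated equilibrium (CCE)} if $\E[g_i(\B)]\ge\E[g_i(\B_i',\B_{-i})]$ for every agent $i$ and every random bid vector $\B_i'$, independent of $\B$, such that $(\B_i',\B_{-i})$ is feasible for $i$. A CCE in which the agents bid independently is a \emph{mixed Nash equilibrium (MNE)}.

\paragraph{Liquid Price of Anarchy.}
The liquid welfare of $\B$ and the optimal liquid welfare are
\[
\LW=\sum_{i\in N}\min\bigl(\E[v_i(x_i(\B))],\,\budget_i\bigr)
\qquad\text{and}\qquad
\OPT=\max_{(S_i)_{i\in N}}\ \sum_{i\in N}\min\bigl(v_i(S_i),\,\budget_i\bigr).
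\]
The maximum is over disjoint sets of items. As valuations are monotone, it is attained by a partition of $M$. The POA of a class of instances is the supremum of $\OPT/\LW$ over its instances and their equilibria.

\section{One Inequality for All Agent Types}\label{sec:inequality}

Fix an instance with largest type $t$ and a CCE $\B$. Let $q_i$ and $w_i$ denote the left- and right-hand sides of~\eqref{eq:feasible}, so that $0\le q_i\le w_i$ and $\LW=\sum_iw_i$. Let $h_j=\max_iB_{ij}$ be the random price of item $j$. The expected revenue is
\[
R=\sum_{i\in N}q_i=\sum_{j\in M}\E[h_j]\le\LW .
\]

Fix an optimal partition $(S_i)_{i\in N}$. For each $i$, take a non-negative additive function $v_i^*\le v_i$ with $v_i^*(S_i)=v_i(S_i)$. If this value exceeds $\budget_i$, scale the function down until its value on $S_i$ is $\budget_i$. Let $a_j$ be the resulting value of item $j\in S_i$, and write $a(S)=\sum_{j\in S}a_j$. Then
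\begin{equation}\label{eq:weights}
a(M)=\OPT
\qquad\text{and}\qquad
a(S)\le\min\bigl(v_i(S),\budget_i\bigr)\quad\text{for all } i\in N \text{ and } S\subseteq S_i .
\end{equation}
The next lemma limits how much of the optimum can be sold at low prices.

\begin{lemma}\label{lem:key}
For every $z\in[0,1)$,
\[
G(z):=\sum_{j\in M}a_j\,\pr[h_j<za_j]\ \le\ R+\frac{\LW-R}{1-tz}.
\]
\end{lemma}

\begin{proof}
Let $G_i(z)$ be the part of the sum with $j\in S_i$. It suffices to show that every agent $i$ satisfies
\begin{equation}\label{eq:agent}
G_i(z)\le q_i+\frac{w_i-q_i}{1-tz}.
\end{equation}
The right-hand side is at least $w_i$, and $G_i(z)\le a(S_i)\le\budget_i$. So~\eqref{eq:agent} holds if $w_i=\budget_i$.

Otherwise, $w_i$ is the expected value of $i$, and the expected gain of $i$ is $w_i-\sigma_iq_i$. Let $i$ deviate to bidding $za_j$ on each $j\in S_i$ and $0$ elsewhere, and let $S$ be the random set of items of $S_i$ that $i$ then wins. By~\eqref{eq:weights}, agent $i$ receives value at least $a(S)$ and pays $za(S)\le\budget_i$. Hence the deviation is feasible and has gain at least $(1-\sigma_iz)\,a(S)$. Since $S$ contains every $j\in S_i$ with $h_j<za_j$, the equilibrium condition gives
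\begin{equation}\label{eq:deviation}
(1-\sigma_iz)\,G_i(z)\ \le\ w_i-\sigma_iq_i\ =\ (1-\sigma_i)\,q_i+(w_i-q_i).
\end{equation}
Now divide by $1-\sigma_iz$, which is at least $1-\sigma_i$ and at least $1-tz>0$. This gives~\eqref{eq:agent}.
\end{proof}

\section{Tight Guarantees Without Reserve Prices}

\subsection{The Upper Bound}\label{sec:upper}

\begin{theorem}[{\cite[Theorem~4.2]{CKKLST}}]\label{thm:main}
Consider simultaneous first-price auctions without reserve prices, with XOS valuations, arbitrary budgets and type set $T\subseteq[0,1]$. Every CCE satisfies $\OPT\le P(\max(T))\cdot\LW$.
\end{theorem}

We first rewrite the definition of $P$ in terms of the integral $L_t(\gamma)=\int_0^\gamma\frac{dz}{1-tz}$.

\begin{fact}\label{fact:gamma}
Write $P(t)=1+1/\gamma$. If $t\le\theta$, then $\gamma=1$ and $L_t(\gamma)\le1+\gamma$. If $t>\theta$, then $\gamma\in(0,1)$ and $L_t(\gamma)=1+\gamma$.
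\end{fact}

\begin{proof}
For $t>0$ we have $L_t(y)=-\frac1t\ln(1-ty)$. The definition of $\theta$ gives $(2\theta-2)e^{2\theta-2}=-2e^{-2}$, so $1-\theta=e^{-2\theta}$ and $L_\theta(1)=2$. As $L_t(1)$ is strictly increasing in $t$, the first claim follows. If $t>\theta$, then $L_t(1)\in(2,\infty]$ and $L_t(0)=0$, so $L_t(y)=1+y$ for some $y\in(0,1)$. This equation rearranges to $(ty-1)e^{ty-1}=-e^{-t-1}$. Thus $ty=1+W_0(-e^{-t-1})$, which means that $y=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t=\max(T)$ and $P(t)=1+1/\gamma$. For every item $j$ and every realization of its price, $\int_0^\gamma a_j\mathbf{1}[h_j<za_j]\,dz=\max(\gamma a_j-h_j,0)\ge\gamma a_j-h_j$. Taking expectations and summing over the items gives
\begin{equation}\label{eq:cover}
\gamma\,\OPT\le R+\int_0^\gamma G(z)\,dz .
\end{equation}
By Lemma~\ref{lem:key}, and then by Fact~\ref{fact:gamma} and $R\le\LW$,
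\[
\gamma\,\OPT\ \le\ (1+\gamma)\,R+L_t(\gamma)\,(\LW-R)\ \le\ (1+\gamma)\,\LW .\qedhere
\]
\end{proof}

\subsection{Matching Lower Bounds}

For completeness, we show that Theorem~\ref{thm:main} is tight for every type set. The instances are those of \cite[Theorems~4.3 and~4.4]{CKKLST}, which build on~\cite{DMMZZ24}. Expressing them in terms of $\gamma$ avoids all further calculations with $W_0$.

\begin{theorem}[\cite{CKKLST}]\label{thm:lower}
Let $T\subseteq[0,1]$ be finite and non-empty, and let $t=\max(T)$. With additive valuations, type set $T$ and a suitable tie-breaking rule, the ratio $\OPT/\LW=P(t)$ is attained
\begin{enumerate}\itemsep0pt
\item[(i)] by a CCE of an instance with budgets, and
\item[(ii)] if $0\in T$, by an MNE of a budget-free instance.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $P(t)=1+1/\gamma$. If $t\le\theta$, let $\alpha=0$ and $X=1$. If $t>\theta$, let $\alpha=1-t\gamma$, and let $X\in[0,\gamma]$ be random with $\pr[X\le z]=\alpha/(1-tz)$. In both cases $\pr[X=0]=\alpha<1$, and Fact~\ref{fact:gamma} gives
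\[
c:=\E[X]=\gamma-\alpha(1+\gamma)\in(0,1].
\]
There are two items. Agent~1 bids $(0,X)$. Agent~2 has type $t$, values $(0,1)$ and no budget. The rest depends on the statement:
\begin{enumerate}\itemsep0pt
\item[(i)] Agent~1 has type $t$, values $(1,1)$ and budget $c$. Agent~2 bids $(0,X)$, with the same $X$.
\item[(ii)] Agent~1 has type $0$, values $(c,0)$ and no budget. Agent~2 bids $(0,0)$.
\end{enumerate}
Each remaining type in $T$ is given to a further budget-free agent who values nothing and bids $0$. Ties go to the lowest index, except that a tie at $0$ on item~2 goes to agent~2.

Agent~1 always wins item~1, pays $c$ in expectation and has liquid welfare $c$. Agent~2 pays nothing and wins item~2 with probability $\alpha$. So the profile is feasible, and
\[
\LW=c+\alpha=\gamma(1-\alpha),\qquad \OPT=c+1=(1+\gamma)(1-\alpha).
\]
The ratio is $P(t)$, and it remains to check the equilibrium conditions. The further agents cannot have positive gain. Agent~1 gets item~1 for free, and in~(ii) already has the largest possible gain. So we only need to consider the gain from item~2 of an agent of type $t$ and value $1$ who bids against $X$.

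\smallskip\noindent
\textbf{Case 1:} $t\le\theta$. Agent~2 can win item~2 only at a price above $1$, and doing so with positive probability violates the ROI constraint. In~(i), agent~1 gains $1-t\ge0$ from item~2 and cannot win it at a lower price.

\smallskip\noindent
\textbf{Case 2:} $t>\theta$. Any bid $b\ge0$ gains at most $\max(1-tb,0)\,\pr[X\le b]\le\alpha$ in expectation. Agent~2 already gains $\alpha$. In~(i), agent~1 gains $1-\alpha-tc=\alpha t(1+\gamma)$ from item~2. This is at least $\alpha$, because
\[
t(1+\gamma)=tL_t(\gamma)\ge\int_0^\gamma\frac{tz}{1-tz}\,dz=L_t(\gamma)-\gamma=1.\qedhere
\]
\end{proof}

\section{Improved Guarantees with Reserve Prices or Without Budgets}\label{sec:reserve}

This section is not needed for Theorem~\ref{thm:main}. It shows that the same argument gives the other POA upper bounds of~\cite{CKKLST}.

Suppose that item $j$ is sold only if its highest bid is at least a reserve price $r_j\ge0$. A CCE is \emph{well-supported} if all items are sold with probability $1$. Let $\eta\in[0,1)$ satisfy $r_j\ge\eta\,v_i^*(\{j\})$ for all $i$ and all $j\in S_i$, with $S_i$ and $v_i^*$ as in Section~\ref{sec:inequality}. The smallest relative gap of~\cite{CKKLST} is such an $\eta$. Without reserve prices, we take $\eta=0$, and every CCE is well-supported. Define
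\[
L^\eta_\sigma(\gamma)=\int_\eta^\gamma\frac{dz}{1-\sigma z}.
\]

\begin{theorem}\label{thm:general}
Consider an instance with XOS valuations, type set $T$, and reserve prices and $\eta$ as above. Let $t=\max(T)$. Let $s=\min(T)$ if the instance is budget-free, and $s=0$ otherwise. For every well-supported CCE and every $\gamma\in(\eta,1]$ with $t\gamma<1$,
\[
\OPT\le\frac1\gamma\max\Bigl\{L_t^\eta(\gamma),\ 1+(1-s)L_s^\eta(\gamma)\Bigr\}\cdot\LW .
\]
The bound with $s=0$ is also valid for budget-free instances.
\end{theorem}

\begin{proof}
Since all items are sold, $h_j\ge r_j\ge\eta a_j$ almost surely. Thus $R=\sum_j\E[h_j]$ still holds, and any bid above $h_j$ still wins item $j$. So Section~\ref{sec:inequality} and inequality~\eqref{eq:cover} remain valid, and moreover $G(z)=0$ for $z\le\eta$. For $z\in[0,1)$ we have
\[
G(z)\le\frac{1-s}{1-sz}\,R+\frac{\LW-R}{1-tz}.
\]
For $s=0$, this is Lemma~\ref{lem:key}. In a budget-free instance, every agent satisfies~\eqref{eq:deviation}, and the inequality follows because $(1-\sigma)/(1-\sigma z)$ is non-increasing in $\sigma$. Integrating over $[\eta,\gamma]$ and using~\eqref{eq:cover}, we obtain
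\[
\gamma\,\OPT\le\bigl(1+(1-s)L_s^\eta(\gamma)\bigr)R+L_t^\eta(\gamma)\,(\LW-R).
\]
The theorem follows since $0\le R\le\LW$.
\end{proof}

Each of the following bounds for well-supported CCE now requires only a choice of $\gamma$.

\paragraph{Budget-Free Agents with a Common Type.}
Let $s=t$. The second term of the maximum is at least the first exactly when $tL_t^\eta(\gamma)=\ln\frac{1-t\eta}{1-t\gamma}\le1$. If $1-t\eta\ge e(1-t)$, take $\gamma=(e-1+t\eta)/(et)$, for which this logarithm equals $1$. Otherwise, take $\gamma=1$. The resulting bounds are, respectively,
\[
\frac{e}{e-1+t\eta}
\qquad\text{and}\qquad
1+\frac{1-t}{t}\ln\frac{1-t\eta}{1-t},
\]
where the latter is read as $2-\eta$ for $t=0$. These are the bounds of \cite[Theorems~4.1 and~5.1]{CKKLST}.

\paragraph{Budget-Free Agents with Positive Types.}
Let $\eta=0$ and $s>0$, and take $\gamma=1-e^{-1/s}$. Then $L_s(\gamma)\le L_t(\gamma)\le L_1(\gamma)=1/s$, so the POA is at most $\bigl(s(1-e^{-1/s})\bigr)^{-1}$. This is the bound of \cite[Theorem~4.6]{CKKLST}, where it is proved under the additional assumption $s\ge1-e^{-1/s}$.

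\paragraph{Budget-Constrained Agents with Reserve Prices.}
Let $\zeta=2-\eta+W_0(-(1-\eta)^2e^{\eta-2})>0$, so that $\zeta=2-\eta-(1-\eta)^2e^{-\zeta}$. Take $s=0$ and $\gamma=1-(1-\eta)e^{-\zeta}$. Then $L_t^\eta(\gamma)\le L_1^\eta(\gamma)=\zeta$ and $1+L_0^\eta(\gamma)=2-\eta-(1-\eta)e^{-\zeta}\le\zeta$. Hence, for every type set, the POA is at most $\zeta/\gamma=(1-\eta)\zeta/(\zeta-1)$. For $T=\{0,1\}$, this is the bound of \cite[Theorem~5.4]{CKKLST}.

\paragraph{Comparison with the POA-Revealing Program.}
Finally, we check that using one $\gamma$ for all types loses nothing. Let $T^+=T\cup\{s\}$. A feasible solution of the program in \cite[Section~3.3]{CKKLST} assigns numbers $0<\lambda_\sigma\le\mu_\sigma$ to each $\sigma\in T^+$, subject to
\[
\lambda_\sigma=\frac{\mu_\sigma}{\sigma}\Bigl(1-(1-\sigma\eta)e^{-\sigma/\mu_\sigma}\Bigr)\quad\text{if }\sigma>0,
\qquad\qquad
\lambda_\sigma=\mu_\sigma\le\frac1{1-\eta}\quad\text{if }\sigma=0.
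\]
The POA bound that \cite[Theorem~3.2]{CKKLST} derives from it is
\begin{equation}\label{eq:rmp}
\max\Bigl\{\max_\sigma\frac1{\lambda_\sigma},\ \ \max_\sigma\frac{\mu_\sigma}{\lambda_\sigma}+\max_\sigma\frac{1-\sigma}{\lambda_\sigma}\Bigr\}.
\end{equation}
Put $\gamma_\sigma=\lambda_\sigma/\mu_\sigma$ and $\gamma=\min_\sigma\gamma_\sigma$. The constraints give $\gamma_\sigma\in(\eta,1]$, $\sigma\gamma_\sigma<1$ and $L_\sigma^\eta(\gamma_\sigma)\le1/\mu_\sigma$. The ratio $L_\sigma^\eta(y)/y$ is the average over $[0,y]$ of the non-decreasing function $\mathbf{1}[z\ge\eta]/(1-\sigma z)$, so it is non-decreasing for $y>\eta$. Therefore
\[
\frac1{\lambda_\sigma}\ge\frac{L_\sigma^\eta(\gamma_\sigma)}{\gamma_\sigma}\ge\frac{L_\sigma^\eta(\gamma)}{\gamma}
\quad\text{for all }\sigma\in T^+,
\qquad\text{and}\qquad
\max_\sigma\frac{\mu_\sigma}{\lambda_\sigma}=\frac1\gamma .
\]
Taking $\sigma=t$ and $\sigma=s$ shows that the bound of Theorem~\ref{thm:general} for this $\gamma$ is at most~\eqref{eq:rmp}. Thus Theorem~\ref{thm:general} also implies \cite[Theorem~3.2]{CKKLST}.

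\end{document}
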